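\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bU}{\bm{\mathcal{U}}}
\newcommand{\bE}{\bm{\mathcal{E}}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\submn}{\Phi_{m\to n}}
\newcommand{\adamax}{\textnormal{Adaptive-Max}}
\newcommand{\obmax}{\textnormal{Oblivious-Max}}
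\newcommand{\pparagraph}[1]{\medskip\noindent{\bf #1}}

\title{Oblivious adversaries can learn from adaptive ones:\\ A short proof of their equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of Blanc and Valiant's theorem that sample-adaptive and sample-oblivious statistical adversaries are equivalent. The proof covers the same cost functions and domains as theirs and achieves the same sample size.

The original proof uses a strengthened pinning lemma to break the adaptive adversary into nearly independent pieces, and then rounds each piece to a legal oblivious corruption. We instead let the oblivious adversary \emph{learn} its corruption, by running multiplicative weights on a few points of the adaptively corrupted sample. Every iterate is already a legal oblivious corruption, so there is nothing to decompose or to round, and no information theory is needed.
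\end{abstract}

\section{Introduction}

An adversary can tamper with data at two different times. An \emph{oblivious} adversary changes the distribution before the sample is drawn, while an \emph{adaptive} adversary sees the sample and then edits it. Blanc, Lange, Malik, and Tan \cite{BLMT22} conjectured that an algorithm can erase this difference by discarding most of its input at random. Blanc and Valiant proved the conjecture.

\begin{theorem}[\cite{BV25}; informal, see Theorem~\ref{thm:main}]
\label{thm:informal}
If an algorithm tolerates an oblivious adversary, then running it on a random subsample of a polynomially larger sample tolerates the corresponding adaptive adversary.
\end{theorem}

Their proof analyzes the joint distribution of an adaptively corrupted sample. The theorem, however, compares the two adversaries on one test at a time. This suggests a more direct question:
\begin{quote}
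\textsl{Given the test and a few adaptively corrupted points, can the oblivious adversary learn to do equally well?}
\end{quote}
We show that it can. The resulting proof has three ingredients, each proved in a paragraph or two.
\begin{enumerate}
\item Exponential weights turn any function that scores single points into a legal oblivious corruption.
\item A hybrid argument turns an advantage on the test into an advantage on such a score.
\item A union bound shows that adaptivity gives little advantage on a score built from few corrupted points.
\end{enumerate}

\section{Our Results}

\subsection{The framework}

We use the definitions of \cite{BV25}. Random variables are written in boldface.

\begin{definition}[Cost functions and their degree]
A \emph{cost function} is a map $\rho:X\times X\to[0,\infty]$ with $\rho(x,x)=0$ for all $x$. Let $N(x)\coloneqq\{y:\rho(x,y)<\infty\}$. The \emph{degree} of $\rho$ is $\sup_x|N(x)|$.
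\end{definition}

\begin{definition}[Legal corruptions]
For $S\in X^m$, the set $\mcC_\rho(S)$ consists of the $S'\in X^m$ with $\frac1m\sum_i\rho(S_i,S'_i)\le1$. For a distribution $\mcD$ on $X$, the set $\mcC_\rho(\mcD)$ consists of the distributions $\mcD'$ such that some coupling of $\bx\sim\mcD$ and $\by\sim\mcD'$ has $\Ex[\rho(\bx,\by)]\le1$.
\end{definition}

\begin{definition}[The two adversaries]
The \emph{subsampling filter} $\submn$ draws $n$ of its $m$ input points, one at a time, uniformly and without replacement. For $f:X^n\to[0,1]$, define
\begin{align*}
\obmax_{\rho,n}(f,\mcD)&\coloneqq\sup_{\mcD'\in\mcC_\rho(\mcD)}\ \Ex_{\bS'\sim(\mcD')^n}[f(\bS')],\\
\adamax_{\rho,m}(f\circ\submn,\mcD)&\coloneqq\Ex_{\bS\sim\mcD^m}\Big[\sup_{S'\in\mcC_\rho(\bS)}\Ex[f(\submn(S'))]\Big],
\end{align*}
where the innermost expectation is over the filter.
\end{definition}

\subsection{Our main result: A short proof of the equivalence}

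We prove the main theorem of \cite{BV25}, with an explicit constant.

\begin{theorem}[Adaptive and oblivious adversaries are equivalent]
\label{thm:main}
Let $n\ge1$, $d\ge2$, $\eps\in(0,1]$, and $m\ge600\,n^4(\ln d)^2/\eps^4$. For every cost function $\rho$ of degree at most $d$, distribution $\mcD$ on $X$, and $f:X^n\to[0,1]$,
\[
\big|\obmax_{\rho,n}(f,\mcD)-\adamax_{\rho,m}(f\circ\submn,\mcD)\big|\le\eps.
\]
\end{theorem}

Given an algorithm $A:X^n\to Y$ and a test $T:Y\to\{0,1\}$, take $f=T\circ A$. Theorem~\ref{thm:main} then says, in the language of \cite{BV25}, that $A$ under the $\rho$-oblivious adversary is $\eps$-equivalent to $A\circ\submn$ under the $\rho$-adaptive adversary. Their bound in terms of the domain size is the case $d=|X|$.

\subsection{Relation to earlier work}

The only earlier proof of Theorem~\ref{thm:main} that we know of is Blanc and Valiant's. It conditions on a few corrupted points and then bounds two errors.
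\begin{enumerate}
\item The conditioned subsample must be close to a product distribution. For this they strengthen the pinning lemma and bound the mutual information among the points of a low-degree corruption.
\item That product distribution must be close to a legal one. For this they use a second mutual information bound, a Lipschitz property of $\mcC_\rho$, and a truncated sample with a rescaled cost function.
\end{enumerate}
Neither error arises for us, because our oblivious adversary produces exactly independent points and stays within its budget. We do keep two of their ideas. One is that $k$ corrupted points can take only $d^k$ values once the clean points beneath them are fixed. The other, for the easy direction, is to undo the expensive corruptions and apply Chebyshev's inequality. We do not revisit the lower bounds of \cite{CHLLN23,BV25}.

Each of our tools has a history. Multiplicative weights \cite{FS97} and its second-order analysis \cite{CMS07} come from online learning. Iterative methods of this kind are used to build simulators in \cite{TTV09,VZ13,JP14}. Of these, Vadhan and Zheng \cite{VZ13} are the closest to us, since they also keep each iterate in a prescribed convex set. Our potential has the form of the dual of an entropy-regularized transport problem, as in \cite{WGX21}. The hybrid argument goes back to \cite{GM84}, and the variance bound we pair it with is Hoeffding's \cite{Hoe48}. Lemma~\ref{lem:union} is in the spirit of the result of \cite{BLMT22} for statistical queries.

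If all costs are $0$ or $\infty$, the budget disappears and Theorem~\ref{thm:main} becomes a sampling theorem for dense constraint satisfaction problems of arity $n$ and alphabet size $d$ \cite{GGR98,AFKK03,BHHS11}. In that setting, a union bound over the assignments to a small subsample goes back to Goldreich, Goldwasser, and Ron \cite{GGR98}. Recent work on these problems obtains a polynomial dependence on the arity \cite{BCCFM26} and the optimal dependence on $\eps$ \cite{BW26}. We use none of these sampling theorems.

\section{Technical overview}

Fix $\rho$, $\mcD$, and $f$, and abbreviate the two quantities in Theorem~\ref{thm:main} to $\obmax$ and $\adamax$. A \emph{score} is a bounded function $h:X\to\mathbb{R}$. For a distribution $\mcE$ on $X$, write
\[
h(\mcE)\coloneqq\Ex_{\by\sim\mcE}[h(\by)]\qquad\text{and}\qquad F(\mcE)\coloneqq\Ex_{\bB\sim\mcE^n}[f(\bB)].
\]
The inequality $\obmax\le\adamax+\eps$ is the easy direction, proved in Section~\ref{sec:easy}. This overview concerns the reverse inequality.

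\subsection{A first attempt: Copying the corrupted sample}

Let $\bS'$ be the adaptively corrupted sample and $\bU\coloneqq\Unif(\bS')$ its empirical distribution. The adaptive adversary's value is essentially $\Ex[F(\bU)]$, so the oblivious adversary would like to play $\bU$. Usually it cannot: $\bU$ has at most $m$ atoms, whereas every legal corruption of $\mcD$ may be spread over far more points. Fortunately, it only needs a legal $\mcE$ with $F(\mcE)\ge F(\bU)-\eps$, however far $\mcE$ is from $\bU$.

\subsection{Our approach: Learning a corruption}

We search for $\mcE$ by maintaining a score $h$. Progress is measured by the following potential, a smoothed upper bound on the mean score that an oblivious adversary can achieve. The variable $\lambda$ is the price of one unit of budget.

\begin{definition}[The potential]
For a score $h$, define
\[
Z_{h,\lambda}(x)\coloneqq\sum_{y\in N(x)}e^{h(y)-\lambda\rho(x,y)}
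\qquad\text{and}\qquad
\Psi(h)\coloneqq\min_{\lambda\ge0}\Big\{\lambda+\Ex_{\bx\sim\mcD}[\ln Z_{h,\lambda}(\bx)]\Big\},
\]
and let $\lambda_h$ be the least minimizer.
\end{definition}

The minimum exists. Since $\rho\ge0$ and $\rho(x,x)=0$, we have $\inf h\le\ln Z_{h,\lambda}(x)\le\sup h+\ln d$, so the expression in braces is continuous in $\lambda$ and tends to infinity. Taking $\lambda=0$ shows that $\Psi(0)\le\ln d$.

\begin{lemma}[Every score gives a legal corruption]
\label{lem:weights}
For every score $h$ there is a distribution $\mcD_h\in\mcC_\rho(\mcD)$ such that, for all scores $g$,
\[
\Psi(h+g)\le\Psi(h)+\ln\Ex_{\by\sim\mcD_h}\big[e^{g(\by)}\big].
\]
\end{lemma}

If $\mcD_h$ does worse than $\bU$ on the test, then $n$ points from $\bU$ tell us how to improve $h$.

\begin{lemma}[An advantage on the test gives an advantage on a score]
\label{lem:hybrid}
For every distribution $\mcE$ and $B\in X^n$ there is a score $g_{\mcE,B}:X\to[-n,n]$, such that:
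\begin{enumerate}
\item Under $\mcE$, the score $g_{\mcE,B}$ has mean $0$ and variance at most $n$.
\item For every distribution $\mcU$, we have $\Ex_{\bB\sim\mcU^n}[g_{\mcE,\bB}(\mcU)]=F(\mcU)-F(\mcE)$.
\end{enumerate}
\end{lemma}

In each round we add to $h$ a small multiple $\alpha$ of this score, with $\mcE=\mcD_h$. The potential grows by at most $\alpha^2n$. If the adaptive adversary had an advantage of $\eps$, then $h(\bU)$ would grow by about $\alpha\eps$ per round, and would soon be far above $\Psi(h)$. The last lemma rules this out.

\begin{lemma}[Adaptivity helps little on a score built from few points]
\label{lem:union}
Fix a score $h_z:X\to[-b,b]$ for each $z\in X^k$. Let $\bS\sim\mcD^m$, let $\bS'\in\mcC_\rho(\bS)$ be any function of $\bS$, let $\bU=\Unif(\bS')$, and draw $\bz\sim\bU^k$. Then
\[
\Ex[h_{\bz}(\bU)]\le\Ex[\Psi(h_{\bz})]+b\left(\sqrt{\frac{2k\ln d}{m}}+\frac{2k}{m}\right).
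\]
\end{lemma}

We will use $\alpha\approx\eps/n$ and about $n\ln d/\eps^2$ rounds, which consume $k\approx n^2\ln d/\eps^2$ points. The variance bound in Lemma~\ref{lem:hybrid} is what permits so few rounds. With the trivial bound $n^2$ in its place, the same proof would give $n^5$ in Theorem~\ref{thm:main} rather than $n^4$.

\section{Preliminaries}

\noindent{\bf Symmetry.} Averaging $f$ over all orderings of its arguments changes neither $F$ nor $\Ex[f(\submn(S'))]$. We therefore assume that $f$ is symmetric.

\pparagraph{Measurability.} If $X$ is uncountable, we make the usual assumption that it is a standard Borel space and that $\rho$, $f$, and all scores are Borel. The sets $N(x)$ can then be listed by $d$ Borel maps, by the Lusin--Novikov theorem. Every choice we make is either the first maximizer in a finite list or the least minimizer of a continuous function of $\lambda$, and so is measurable.

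\pparagraph{Concentration.} We use Hoeffding's inequality together with a union bound, in the following standard form.

\begin{fact}[{Hoeffding's maximal inequality, see \cite[Lemma 2.2 and Section 2.5]{BLM13}}]
\label{fact:hoeffding}
For any $u_1,\dots,u_L:X\to[-b,b]$ and independent $\bx_1,\dots,\bx_r\sim\mcD$,
\[
\Ex\Big[\max_{\ell\le L}\sum_{i=1}^r\big(u_\ell(\bx_i)-u_\ell(\mcD)\big)\Big]\le b\sqrt{2r\ln L}.
\]
\end{fact}

\section{From scores to legal corruptions: Proof of Lemma~\ref{lem:weights}}

\begin{proof}
Write $\lambda=\lambda_h$. Draw $\bx\sim\mcD$, and then draw $\by\in N(\bx)$ according to
\[
\Pr[\by=y\mid\bx=x]=\frac{e^{h(y)-\lambda\rho(x,y)}}{Z_{h,\lambda}(x)}.
\]
Let $\mcD_h$ be the distribution of $\by$. Because $\lambda$ is a minimizer, every $s>0$ satisfies
\[
\Ex\left[\frac{\ln Z_{h,\lambda}(\bx)-\ln Z_{h,\lambda+s}(\bx)}{s}\right]\le1.
\]
The quotient is nonnegative, and as $s\to0$ it tends to $-\frac{\partial}{\partial\lambda}\ln Z_{h,\lambda}(\bx)=\Ex[\rho(\bx,\by)\mid\bx]$. By Fatou's lemma $\Ex[\rho(\bx,\by)]\le1$, so $\mcD_h\in\mcC_\rho(\mcD)$.

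Using the same $\lambda$ in the minimum that defines $\Psi(h+g)$, and then Jensen's inequality,
\[
\Psi(h+g)-\Psi(h)\le\Ex\left[\ln\frac{Z_{h+g,\lambda}(\bx)}{Z_{h,\lambda}(\bx)}\right]
=\Ex\Big[\ln\Ex\big[e^{g(\by)}\mid\bx\big]\Big]\le\ln\Ex\big[e^{g(\by)}\big].\qedhere
\]
\end{proof}

\section{From the test to scores: Proof of Lemma~\ref{lem:hybrid}}

\begin{proof}
Draw $\bw\sim\mcE^n$. For $0\le j\le n$, consider the hybrid $\bm{f}_j\coloneqq f(\bw_1,\dots,\bw_j,B_{j+1},\dots,B_n)$. Define
\[
g_{\mcE,B}\coloneqq\sum_{j=1}^n\phi_j,\qquad\text{where}\qquad
\phi_j(y)\coloneqq\Ex[f(\bw_1,\dots,\bw_{j-1},y,B_{j+1},\dots,B_n)]-\Ex[\bm{f}_j].
\]
Each $\phi_j$ takes values in $[-1,1]$ and has mean $0$ under $\mcE$. Let $\sigma_j^2$ be its variance under $\mcE$. Since $f$ is symmetric, $\Ex[\bm{f}_j\mid\bw_i]=\Ex[\bm{f}_j]+\phi_j(\bw_i)$ for every $i\le j$. Hence, by Cauchy--Schwarz and the independence of the $\bw_i$,
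\[
j\sigma_j^2=\Ex\Big[\big(\bm{f}_j-\tfrac12\big)\sum_{i=1}^j\phi_j(\bw_i)\Big]\le\tfrac12\sqrt{j}\,\sigma_j.
\]
The standard deviation of $g_{\mcE,B}$ is therefore at most $\sum_j\sigma_j\le\sum_{j=1}^n\frac1{2\sqrt j}\le\sqrt n$, which proves the first item.

For the second, let $p_j$ be the mean of $f$ under $\mcE^j\times\mcU^{n-j}$. When $B$ is drawn from $\mcU^n$, the expectation of $\phi_j(\mcU)$ is $p_{j-1}-p_j$. These differences sum to $p_0-p_n=F(\mcU)-F(\mcE)$.
\end{proof}

\section{Bounding the gain from adaptivity: Proof of Lemma~\ref{lem:union}}

\begin{proof}
For a score $h:X\to[-b,b]$, let
\[
u_h(x)\coloneqq\max_{y\in N(x)}\{h(y)-\lambda_h\rho(x,y)\}.
\]
This also lies in $[-b,b]$, because $y=x$ is available at no cost. The adaptive adversary's budget gives $h(\bU)\le\lambda_h+\frac1m\sum_iu_h(\bS_i)$. Since a sum of positive terms is at least its largest term, $\Psi(h)\ge\lambda_h+u_h(\mcD)$. Thus, for all such $h$ simultaneously,
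\begin{equation}
\label{eq:clean}
h(\bU)-\Psi(h)\le\frac1m\sum_{i=1}^m\big(u_h(\bS_i)-u_h(\mcD)\big).
\end{equation}

Now take $h=h_{\bz}$. The tuple $\bz$ is obtained by reading $\bS'$ at $k$ uniform indices chosen independently of $\bS$. Condition on these indices and on the \emph{clean} points at them. Those points contribute at most $2bk/m$ to the right side of \eqref{eq:clean}. The other clean points are still independent draws from $\mcD$, and $\bz$ is confined to a fixed set of at most $d^k$ tuples, because $\bS'_i\in N(\bS_i)$ for all $i$. By Fact~\ref{fact:hoeffding}, the other points contribute at most $b\sqrt{2k\ln d/m}$ in expectation.
\end{proof}

\section{Adaptive adversaries can imitate oblivious ones}
\label{sec:easy}

The oblivious adversary meets its budget only on average, while the adaptive adversary must meet it on every sample. It is enough to leave a little slack.

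\begin{claim}[The easy direction]
\label{claim:easy}
If $m\ge128\,n^3/\eps^4$, then $\adamax\ge\obmax-\eps$.
\end{claim}

\begin{proof}
Let $\mcD'\in\mcC_\rho(\mcD)$, witnessed by the coupling $(\bx,\by)$, and set $\gamma\coloneqq\eps/(4n)$. Let $\by'\coloneqq\bx$ if $\rho(\bx,\by)>1/\gamma$ or if an independent event of probability $\gamma$ occurs, and let $\by'\coloneqq\by$ otherwise. By Markov's inequality, $\Pr[\by'\ne\by]\le2\gamma$. The cost $\rho(\bx,\by')$ lies in $[0,1/\gamma]$ and has mean at most $1-\gamma$, so its variance is at most $1/\gamma$.

Let $(\bS_i,\bS'_i)_{i\le m}$ be independent copies of $(\bx,\by')$. By Chebyshev's inequality,
\[
\Pr[\bS'\notin\mcC_\rho(\bS)]\le\frac{m/\gamma}{(\gamma m)^2}=\frac{64n^3}{\eps^3m}\le\frac\eps2.
\]
Since $\submn(\bS')$ consists of $n$ independent copies of $\by'$,
\[
\adamax\ge\Ex[f(\submn(\bS'))]-\frac\eps2\ge F(\mcD')-2n\gamma-\frac\eps2=F(\mcD')-\eps.
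\]
Taking the supremum over $\mcD'$ proves the claim.
\end{proof}

\section{Running the learner: Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $600(\ln2)^2>128$, Claim~\ref{claim:easy} applies, and it remains to show that $\adamax\le\obmax+\eps$.

Draw $\bS\sim\mcD^m$, let $\bS'$ be an optimal corruption in the finite set $\mcC_\rho(\bS)$, and let $\bU\coloneqq\Unif(\bS')$. Among $n$ independent uniform indices, a repeat occurs with probability at most $n^2/m$. Conditioned on no repeat, they are distributed as the indices chosen by $\submn$. Therefore
\begin{equation}
\label{eq:replacement}
\adamax-\obmax\le\Delta+\frac{n^2}{m},\qquad\text{where}\quad\Delta\coloneqq\Ex[F(\bU)]-\obmax.
\end{equation}

Set $\alpha\coloneqq\eps/(4n)$ and $R\coloneqq\lceil16n\ln d/\eps^2\rceil\le18n\ln d/\eps^2$. Start from $\bh_0\coloneqq0$. In round $t=1,\dots,R$, draw a fresh $\bB_t\sim\bU^n$ and use Lemmas~\ref{lem:weights} and~\ref{lem:hybrid} to define
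\[
\bE_t\coloneqq\mcD_{\bh_{t-1}},\qquad\bg_t\coloneqq g_{\bE_t,\bB_t},\qquad\bh_t\coloneqq\bh_{t-1}+\alpha\bg_t.
\]

\pparagraph{The score of $\bU$ grows quickly.} Given $\bS$ and the earlier rounds, $\bU$ and $\bE_t$ are fixed and $\bB_t\sim\bU^n$. Moreover, $\bE_t$ is always legal, so $F(\bE_t)\le\obmax$. By the second item of Lemma~\ref{lem:hybrid},
\[
\Ex[\bh_R(\bU)]=\alpha\sum_{t=1}^R\Ex[F(\bU)-F(\bE_t)]\ge\alpha R\Delta.
\]

\pparagraph{The potential grows slowly.} We have $|\alpha\bg_t|\le1$, and $e^v\le1+v+v^2$ for $|v|\le1$. By Lemma~\ref{lem:weights} and the first item of Lemma~\ref{lem:hybrid}, each round raises $\Psi$ by at most $\ln(1+\alpha^2n)\le\alpha^2n$. Hence
\[
\Psi(\bh_R)\le\ln d+R\alpha^2n.
\]

\pparagraph{Comparing the two.} The score $\bh_R$ is a fixed function of the $nR$ points in $\bB_1,\dots,\bB_R$, and $|\bh_R|\le\alpha nR$. Lemma~\ref{lem:union}, with $k=nR$ and $b=\alpha nR$, therefore gives
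\[
\alpha R\Delta\le\ln d+R\alpha^2n+\alpha nR\left(\sqrt{\frac{2nR\ln d}{m}}+\frac{2nR}{m}\right).
\]
Dividing by $\alpha R$ and substituting into \eqref{eq:replacement},
\[
\adamax-\obmax\le\frac{\ln d}{\alpha R}+\alpha n+\sqrt{\frac{2n^3R\ln d}{m}}+\frac{3n^2R}{m}.
\]
The first two terms are each at most $\eps/4$ by the choice of $\alpha$ and $R$. As $m\ge600\,n^4(\ln d)^2/\eps^4$, the third is at most $\eps\sqrt{36/600}<\eps/4$, and the fourth is at most $54\eps^2/(600\,n\ln d)<\eps/4$.
\end{proof}

\begin{remark}[One simulation for all tests]
On the way to Theorem~\ref{thm:main}, \cite{BV25} show that the subsample of any adaptive strategy is within total variation distance $\eps$ of a mixture of oblivious samples. Our proof does not need this intermediate statement, and the corruption we construct depends on $f$. For finite $X$, the statement follows from Theorem~\ref{thm:main} by the minimax theorem, applied to the tests $f\in[0,1]^{X^n}$ and the convex hull of $\{(\mcD')^n:\mcD'\in\mcC_\rho(\mcD)\}$.
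\end{remark}

\end{document}
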